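\documentclass{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks]{hyperref}

\newcommand{\st}{\mathrm{s.}~\mathrm{t.}}
\newcommand{\T}{\top}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator*{\osc}{osc}

\newtheorem{assume}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\numberwithin{equation}{section}

\title{The Convergence of the $\ell_1$ Penalty Multipliers to the Kantorovich Potential for Coulomb Programs with Generalized Complementarity Constraints}
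\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under the Monge-like ansatz, multi-marginal optimal transport with Coulomb cost becomes a Mathematical Program with Generalized Complementarity Constraints (MPGCC), whose $\ell_1$ penalty function is exact by a theorem of Hu and Liu. Density functional calculations need the Kantorovich potential, and the Lagrange multipliers of the penalty problem are its natural approximations. That problem, however, is nonconvex, and the ansatz can fail in the continuum. We first give a density with disconnected support for which some multipliers at a global minimizer stay away from every potential. We then consider $N$ electrons in three dimensions, with a normalized density bounded above and below on a bounded connected Lipschitz domain. The mesh has $K\gtrsim N^3$ cells of equal mass and diameter at most $h\asymp K^{-1/3}$, and the penalty parameter satisfies $\beta\gtrsim N$. For every global minimizer and every choice of normalized multipliers, the $L^1$ error averaged over the blocks is $O(Nh)$, with a constant independent of $N$. As $K\to\infty$, no piecewise constant function attains a better order in $h$ or $N$. For fixed $N$, the uniform error is $O(h^{1/2})$, and extreme KKT points are asymptotically globally optimal exactly when their own multipliers certify it. No optimal map is assumed to exist. The main tool is an $N$-particle Harnack inequality with an absolute constant. It also shows that, on this class of densities, the potential is a Lipschitz function of the density from $L^\infty$ to $W^{1,1}$.
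\end{abstract}

\section{Introduction}

The multi-marginal optimal transport problem with Coulomb cost reads
\begin{equation}
E(\rho):=\min_{\gamma}\int V\,d\gamma,\qquad V(\x):=\sum_{0\le i<j\le n}\frac1{|x_i-x_j|}.
\label{eqn:mmot}
\end{equation}
Here $\x=(x_0,\ldots,x_n)$ lists the positions of $N=n+1\ge2$ electrons, $\rho$ is a probability density on a bounded open set $D\subset\R^3$, and $\gamma$ ranges over the probability measures whose $N$ marginals equal $\rho$. This is the strong-interaction limit of density functional theory \cite{SGS,BDG,CFK}. A \textit{Kantorovich potential} is a continuous function $u$ on $\bar D$ such that
\begin{equation}
\sum_{i=0}^nu(x_i)\le V(\x)\quad\forall~\x\in\bar D^N,\qquad N\int_Du\rho=E(\rho).
\label{eqn:dual}
\end{equation}
It acts as the derivative of $E$ with respect to the electron density $N\rho$. It is this potential, rather than the plan $\gamma$, that enters the Kohn-Sham equations \cite{MG,CFM}.

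To discretize \eqref{eqn:mmot}, partition $D$ into Borel cells $e_1,\ldots,e_K$ of mass $\int_{e_k}\rho=1/K$. Choose a probability measure $\sigma_k$ on each $e_k$ and set
$$C_{kl}:=\iint\frac{d\sigma_k(y)\,d\sigma_l(z)}{|y-z|}\quad(k\ne l),\qquad C_{kk}:=0.$$
We only require these entries to be finite. Point masses give a matrix of the type used in \cite{HL}, and uniform measures give that of \cite{HCL}. The Monge-like ansatz of \cite{HCL} replaces a linear program in $K^N$ variables by the MPGCC
\begin{equation}
\begin{array}{cl}
\min\limits_{Z} & \displaystyle f(Z):=\sum_{i=1}^n\inner{X_i,C}+\sum_{1\le i<j\le n}\inner{X_i,X_jC}\\[3mm]
\st & X_i\one=\one,~X_i^\T\one=\one,~\trace(X_i)=0,~X_i\ge0,~i=1,\ldots,n,\\[1mm]
& \inner{X_i,X_j}=0,~1\le i<j\le n,
\end{array}
\tag{P}\label{eqn:P}
\end{equation}
where $Z=(X_1,\ldots,X_n)$ consists of $K\times K$ matrices. Let $f^*$ be its optimal value and $\Omega$ the polytope given by the first line of constraints. The $\ell_1$ penalty problem is
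\begin{equation}
\min_{Z\in\Omega}~f_\beta(Z):=f(Z)+\beta\sum_{1\le i<j\le n}\inner{X_i,X_j}.
\tag{P$_\beta$}\label{eqn:Pb}
\end{equation}
Hu and Liu \cite{HL} proved that a feasible problem \eqref{eqn:P} has the same optimal solutions as \eqref{eqn:Pb} once $\beta$ is large.

The constraints of \eqref{eqn:Pb} are linear, so exactness equips every solution of \eqref{eqn:P} with Karush-Kuhn-Tucker (KKT) multipliers. Put $G_i:=\nabla_{X_i}f_\beta(Z)=C+\sum_{1\le j\le n,\,j\ne i}X_j(C+\beta I)$. After eliminating the multipliers of the row and trace constraints, $Z\in\Omega$ is a KKT point if and only if there are $\psi_1,\ldots,\psi_n\in\R^K$ with
\begin{equation}
\psi_{i,m}-\psi_{i,l}\le(G_i)_{km}-(G_i)_{kl}\quad\text{whenever }(X_i)_{kl}>0\text{ and }m\ne k.
\label{eqn:kkt}
\end{equation}
We call $\psi_i$ a \textit{multiplier} of the $i$th block; it belongs to the constraint $X_i^\T\one=\one$. We identify it with the function equal to $\psi_{i,l}$ on $e_l$. Adding a constant preserves \eqref{eqn:kkt}, and we say that $\psi_i$ is \textit{normalized} if $N\int_D\psi_i\rho=f(Z)/K$.

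The aim of this paper is to decide whether these multipliers converge to the Kantorovich potential, and how fast. Convex duality does not answer this. The inequalities \eqref{eqn:kkt} test the motion of one electron at a time, whereas \eqref{eqn:dual} concerns all configurations. Moreover, extreme points of $\Omega$ are highly degenerate, so their multipliers need not be unique. Finally, \eqref{eqn:mmot} need not have a solution given by maps \cite{OAI}, so one cannot count on the convergence of the discrete maps.

\subsection{Literature Review}

The related works fall into two groups, on the discretization of \eqref{eqn:mmot} and on the stability of potentials.

The model \eqref{eqn:P} is introduced in \cite{HCL}, which points out the need for the potential. Large instances are solved in \cite{HLLM}, where dual variables of the block subproblems serve as a numerical potential. The exactness theorem \cite{HL} concerns primal solutions on a fixed mesh. In the continuum, the Monge and Kantorovich infima agree \cite{CD}, although the former may not be attained \cite{OAI}. Rates for the optimal values of other sparse discretizations of transport problems are found in \cite{ACEL,CMN}. Potentials have also been computed from convex formulations \cite{CFM,FSV,Lel}. To our knowledge, the multipliers of the nonconvex problem \eqref{eqn:Pb} have not been proved to converge, even without a rate.

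For the Coulomb cost, optimal plans avoid the diagonal and Lipschitz potentials exist \cite{BCD,CDS}. Lelotte \cite{Lel} represents the potential as the electrostatic potential of a positive dual charge, a fact that we use throughout. One-sided stability of the sets of multi-marginal potentials is studied in \cite{CAB}. Quantitative stability is well developed for two marginals \cite{Ber,LN,DM}, and integrated second-order expansions of potentials yield rates for entropic regularization \cite{CPT,NP}. These quantitative arguments rest on convexity or semiconcavity. For the Coulomb cost, such constants involve the inverse distance between electrons and deteriorate as $N$ grows. We use harmonicity instead.

\subsection{Contributions}

We show by an example with disconnected support that global optimality alone does not force the multipliers to converge (Theorem \ref{thm:fail}). Our positive results hold for densities bounded above and below on a bounded connected Lipschitz domain in $\R^3$. The first two also require $K\gtrsim N^3$ equal-mass cells of diameter at most $h\asymp K^{-1/3}$, and $\beta\gtrsim N$.
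\begin{itemize}
\item At every global minimizer of \eqref{eqn:Pb}, all normalized multipliers satisfy
$$\frac1n\sum_{i=1}^n\|\psi_i-u\|_{L^1(D)}\lesssim Nh.$$
As $K\to\infty$, this is the order of the best piecewise constant approximation of $u$, in both $h$ and $N$. At an extreme KKT point with optimality gap $\eta\le1$, the bound increases only by $\sqrt\eta$ (Theorem \ref{thm:mean}).
\item For fixed $N$, the uniform error at global minimizers is $O(h^{1/2})$. Extreme KKT points are asymptotically globally optimal if and only if the Lagrangian bound built from their own multipliers is asymptotically tight (Theorem \ref{thm:sup}).
\item The potentials of two such densities satisfy $\|u-u'\|_{W^{1,1}(D)}\lesssim\|N\rho-N\rho'\|_{L^\infty(D)}$, with a constant independent of $N$ (Theorem \ref{thm:lip}).
\end{itemize}
The main new tool is Lemma \ref{lem:harnack}, a Harnack inequality for moving all $N$ electrons at once.

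\subsection{Notations and Organization}

We write $w(z):=1/|z|$. The closed ball of radius $t$ about $y$ is $B(y,t)$, and $B_t:=B(0,t)$, $D_t(y):=D\cap B(y,t)$. The mean of a function $v$ over $B(y,t)$ is $\calA_tv(y)$, and $\delta_tv:=v-\calA_tv$. If $v$ is superharmonic, then $\delta_tv$ is nonnegative and nondecreasing in $t$. The oscillation $\osc_Uv$ is $\sup_Uv-\inf_Uv$. Two probability measures satisfy $W_\infty\le r$ if some coupling of them moves no mass farther than $r$. A configuration is \textit{$t$-separated} if its points have mutual distances at least $t$.

We set $X_0:=I$. At an extreme point of $\Omega$, each $X_i$ is the matrix of a permutation $\tau_i$, and we call $(\tau_0(k),\ldots,\tau_n(k))$ the $k$th \textit{row}. Conversely, take $K$ sets of $N$ cells each, with every cell in exactly $N$ sets. By K\"onig's edge-coloring theorem, they are the rows of an extreme point of $\Omega$ that is feasible for \eqref{eqn:P}. An \textit{extreme KKT point} is a KKT point of \eqref{eqn:Pb} that is extreme in $\Omega$. Blockwise minimization over permutations, accepting only strict decreases, stops at such a point.

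Section \ref{sec:instance} presents the example. Section \ref{sec:main} contains the convergence theory, and Section \ref{sec:conclusions} concludes.

\section{The Failure of Multiplier Convergence on a Disconnected Support}\label{sec:instance}

Take $N=3$. Let $D$ be the union of six open balls of radius $10^{-3}$ centered at the vertices of a regular hexagon of side $1$, and let $\rho$ be uniform on $D$. Number the balls cyclically.

\begin{thm}\label{thm:fail}
Consider this density with any equal-mass mesh in which each cell lies in one ball, and let $\beta\ge3$. Then \eqref{eqn:Pb} has a global minimizer that is feasible for \eqref{eqn:P} and has multipliers $\psi_1,\psi_2$ with
$$\int_D|\psi_i-u-t|\,\rho\ge0.1,\qquad i=1,2,$$
for every Kantorovich potential $u$ and every $t\in\R$.
\end{thm}

\begin{proof}
At an extreme point, $f_\beta$ is the sum of the costs of the rows, where the cost of a row is the sum of its three pair entries in $C+\beta I$. Call a row \textit{alternating} if it uses the three odd balls or the three even balls. Such a row has cost within $0.01$ of $\sqrt3$. Any other three vertices of the hexagon have energy at least $3/2+1/\sqrt3$, and a row using a ball twice costs at least $3$. Hence every other row costs more than $2.06$.

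Take an extreme global minimizer, which exists by \cite[Lemma 1]{HL}. All balls are used equally often. Therefore the non-alternating rows use the three odd balls equally often, and likewise the even ones. Their cells can thus be regrouped into the same number of alternating rows. By K\"onig's theorem this gives a feasible point, which is strictly better unless all rows already alternate. So all rows alternate.

Let $\psi_i$ be any multiplier. The right-hand side of \eqref{eqn:kkt} is the change in the cost of row $k$ when $l$ is replaced by $m$. It is at most $0.02$ if the two cells lie in the same ball, and at least $0.3$ otherwise. Hence $\psi_i$ varies by at most $0.02$ on each ball. Add a constant on each ball so that the values lie in $[0,0.02]$ on the even balls and in $[0.25,0.27]$ on the odd ones. The result still satisfies \eqref{eqn:kkt}.

Let $a$ and $b$ be the means of a potential $u$ over the odd and the even balls. By \eqref{eqn:dual}, $3a$ and $3b$ are at most $\sqrt3+0.01$, while their average is $E(\rho)\ge\sqrt3-0.01$. Thus $|a-b|\le0.02$. The corresponding means of $\psi_i$ differ by at least $0.23$, so the integral is at least $0.21/2$.
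\end{proof}

A convergence proof must therefore pass information across the support through neighboring cells. This takes about $1/h$ steps, so first-order convergence calls for a second-order error in each step.

\section{Main Results}\label{sec:main}

We make the following assumption on the density.

\begin{assume}\label{assume:density}
The set $D\subset\R^3$ is a bounded connected Lipschitz domain, and $\Lambda^{-1}\le\rho\le\Lambda$ on $D$ for some $\Lambda\ge1$.
\end{assume}

From now on, $\lesssim$ hides constants that depend only on $D$ and $\Lambda$, while $\lesssim_N$ also allows dependence on $N$. Put
$$M:=\Lambda\sup_{y\in\R^3}\int_D\frac{dz}{|y-z|},\qquad s:=\frac1{24NM}.$$
Note that $M\ge1/\diam D$, so $s<\diam D$.

\begin{assume}\label{assume:mesh}
Every cell has mass $1/K$ and diameter at most $h:=\Lambda K^{-1/3}$. Moreover, $\beta\ge1/s$ and $K\ge\kappa N^3$, where $\kappa$ is a sufficiently large constant depending only on $D$ and $\Lambda$.
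\end{assume}

A large $\kappa$ makes $h/s$ and $N/K$ small. In particular, we take $h\le s/48$.

We use three standard properties of bounded connected Lipschitz domains. There is $\lambda\ge1$, depending only on $D$, such that any $y,z\in D$ are joined in $D$ by a path of length at most $\lambda|y-z|$. Moreover, for $y\in\bar D$ and $t\le8\diam D$,
\begin{equation}
|D_t(y)|\gtrsim t^3,\qquad\int_{D_t(y)}|v-v_{D_t(y)}|\lesssim t\int_{D_{\lambda t}(y)}|\nabla v|,
\label{eqn:poincare}
\end{equation}
where $v_U$ is the Lebesgue mean of $v$ over $U$. For bounded, possibly discontinuous $v$, define the mean difference quotient
$$\calD_rv(y):=r^{-4}\int_{D_r(y)}|v(z)-v(y)|\,dz.$$
Let $\tilde v(y)$ be the mean of $v$ over $D$ with weight $(1-|y-\cdot|/r)_+$. Differentiating this quotient of integrals gives $|\tilde v-v|+r|\nabla\tilde v|\lesssim r\calD_rv$. Applying \eqref{eqn:poincare} to $\tilde v$ yields
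\begin{equation}
\int_{D_t(y)}|v-v_{D_t(y)}|\lesssim t\int_{D_{\lambda t}(y)}\calD_rv,\qquad0<r\le t\le8\diam D.
\label{eqn:nonlocal}
\end{equation}

The first lemma collects facts about the continuous problem. The separation, the uniqueness, and the dual charge are essentially known \cite{BCD,CDS,Lel}. We include a proof to fix the dependence on $N$.

\begin{lem}\label{lem:potential}
Suppose Assumption \ref{assume:density} holds. Then \eqref{eqn:mmot} has an optimal plan $\gamma$ supported on $12s$-separated configurations, and exactly one Kantorovich potential $u$. The latter extends to an $(n/s^2)$-Lipschitz function $u=\mathrm{const}+w*\mu$ on $\R^3$, where $\mu\ge0$ and $\mu(\R^3)\le n$, such that
$$g(\x):=V(\x)-\sum_{i=0}^nu(x_i)$$
is nonnegative on $\R^{3N}$ and vanishes on $\supp\gamma$. Furthermore,
\begin{equation}
\delta_tu(y)\le8\,\delta_{2t}u(z)\quad\text{whenever }z\in\bar D\text{ and }|y-z|\le t\le s.
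\label{eqn:shift}
\end{equation}
\end{lem}

\begin{proof}
Let $w_s:=\min\{w,1/s\}$ and let $V_s$ be the corresponding pair energy. Kantorovich duality for this continuous symmetric cost on $\bar D^N$ \cite{Kel} gives an optimal plan $\gamma$ and a continuous potential $u_0$. Extend $u_0$ by a sufficiently negative constant, so that $\sum_iu_0(x_i)\le V_s(\x)$ on $\R^{3N}$. By Zorn's lemma, there is a pointwise maximal function $u\ge u_0$ obeying the same inequality. Set
$$u^c(y):=\inf_{x_1,\ldots,x_n\in\R^3}\Big\{V_s(y,x_1,\ldots,x_n)-\sum_{j=1}^nu(x_j)\Big\}\ge u(y).$$
The function $(nu+u^c)/N$ also obeys the inequality, so $u=u^c$ by maximality.

Thus $u$ is an infimum of functions $\mathrm{const}+\sum_{j=1}^nw_s(\cdot-x_j)$. These are superharmonic and $(n/s^2)$-Lipschitz, with oscillation at most $n/s$. Hence $u$ has the same properties and is a locally uniform limit of finite minima of such functions. Each finite minimum equals $\mathrm{const}+n/|y|+O(|y|^{-2})$ at infinity, so its Riesz measure has mass $n$. The Riesz decomposition theorem and the lower semicontinuity of mass give the representation of $u$.

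Since $u\ge u_0$, the function $u$ is still dual optimal for $V_s$. Therefore, for $\x\in\supp\gamma$, $y\in\R^3$ and each $i$,
\begin{equation}
u(y)-u(x_i)\le\sum_{j\ne i}\big(w_s(y-x_j)-w_s(x_i-x_j)\big).
\label{eqn:touch}
\end{equation}
Dropping the negative terms and integrating against $\gamma$ gives $u\le\int u\rho+nM$ everywhere. Integrating \eqref{eqn:touch} against $\rho(y)\,dy$ then gives $\sum_{j\ne i}w_s(x_i-x_j)\le2nM<1/(12s)$. So $\x$ is $12s$-separated and $V=V_s$ on $\supp\gamma$. As $V\ge V_s$, both $\gamma$ and $u$ are optimal for $V$, and $g$ has the stated properties.

Every $z\in\bar D$ equals $x_0$ for some $\x\in\supp\gamma$. Any other potential satisfies \eqref{eqn:touch} for $y\in\bar D$, with $w$ in place of $w_s$. It is therefore locally Lipschitz in $D$, and its gradient equals $\nabla_{x_0}V(\x)$ at every point $z$ of differentiability. The same is true of $u$. Since $D$ is connected and the integrals against $\rho$ agree, the two potentials coincide.

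Finally, let $\varphi:=g(\cdot,x_1,\ldots,x_n)\ge0$. Then $\varphi(z)=0$, and $\varphi+u$ is harmonic near $B(z,2s)$. Hence
$$\delta_tu(y)=\calA_t\varphi(y)-\varphi(y)\le8\calA_{2t}\varphi(z)=8\,\delta_{2t}u(z).\qedhere$$
\end{proof}

All errors below are controlled by the nonnegative quantity
$$\Theta_r(\x):=g(\x)+\sum_{i=0}^n\delta_{4r}u(x_i)+r^3\sum_{i<j}|x_i-x_j|^{-4}.$$
We first bound its mean.

\begin{lem}\label{lem:mean}
Suppose Assumption \ref{assume:density} holds and $0<r\le s$. Let $\pi$ be a probability measure on $r$-separated configurations, each of whose marginals $\nu$ satisfies $W_\infty(\nu,\rho)\le r$. Then
$$\int\Theta_r\,d\pi\lesssim\int g\,d\pi+N^2r^2.$$
\end{lem}

\begin{proof}
The function $\calA_tw$ equals $w$ outside $B_t$ and is at most $\min\{w,3/(2t)\}$ everywhere. Since $\delta_tu=(\delta_tw)*\mu$, we get $\int_{\R^3}\delta_tu\lesssim Nt^2$. By \eqref{eqn:shift}, $\int\delta_ru\,d\nu\lesssim Nr^2$. For $t\ge r$, the kernel $\delta_tw-\delta_rw$ is supported in $B_t$ and bounded by $\min\{w,3/(2r)\}$. Also, every ball of radius $t'\ge r$ has $\nu$-mass $\lesssim t'^3$. Summing over dyadic annuli gives
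\begin{equation}
\int\delta_tu\,d\nu\lesssim Nt^2,\qquad t\ge r.
\label{eqn:delta}
\end{equation}

Now displace each $x_i$ independently and uniformly within $B(x_i,t)$. The expected energy of a pair does not increase, and it is at most $3/(2t)$. If $P_t(\x)$ counts the pairs at distance at most $t/2$, then $g\ge0$ implies
$$0\le g(\x)+\sum_i\delta_tu(x_i)-\frac{P_t(\x)}{2t}.$$
Hence $\int P_t\,d\pi\lesssim t\int g\,d\pi+N^2t^3$. Multiply by $r^3t^{-4}$ and sum over $t=2r,4r,8r,\ldots$. This bounds the last term of $\Theta_r$, and \eqref{eqn:delta} bounds the middle one.
\end{proof}

The next lemma is the heart of the proof. When all electrons move, they interact at second order through the dipole kernel, which is not absolutely summable in three dimensions. Nonnegativity of $g$ bounds this interaction from below. A cross-product identity turns the lower bound into an upper bound. The identity is a nonperiodic counterpart of Kohn's sum rule for the phonons of a Coulomb crystal \cite{CM}.

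\begin{lem}\label{lem:harnack}
Suppose Assumption \ref{assume:density} holds. Let $\x\in\R^{3N}$ be $16r$-separated, and put $\Phi_i(y):=\sum_{j\ne i}w(y-x_j)-u(y)$. Then, for an absolute constant $A$,
$$\sum_{i=0}^n\osc_{B(x_i,r)}\Phi_i+\sup\big\{g(\y):|y_i-x_i|\le r,~i=0,\ldots,n\big\}\le A\,\Theta_r(\x).$$
\end{lem}

\begin{proof}
Write $\Theta:=\Theta_r(\x)$. All constants in this proof are absolute. Let
$$\varphi_i(z):=\Phi_i(x_i+z)-\Phi_i(x_i),\qquad H(\vv):=-\sum_{i<j}v_i^\T\nabla^2w(x_i-x_j)\,v_j.$$
For $z=x_i-x_j$ and $|v_i|,|v_j|\le4r$, we have
\begin{align*}
&w(z+v_i-v_j)-w(z+v_i)-w(z-v_j)+w(z)\\
&\qquad=-\int_0^1\!\!\int_0^1v_i^\T\nabla^2w(z+av_i-bv_j)\,v_j\,da\,db=-v_i^\T\nabla^2w(z)\,v_j+O(r^3|z|^{-4}).
\end{align*}
Summing over pairs and using $0\le g(\x)\le\Theta$, we obtain
\begin{equation}
0\le g(\x+\vv)=\sum_i\varphi_i(v_i)+H(\vv)+O(\Theta)\qquad\text{if all }|v_i|\le4r.
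\label{eqn:expand}
\end{equation}

Each $\varphi_i$ is subharmonic near $B_{4r}$ and vanishes at $0$. For $t\le4r$, its mean over $B_t$ is $\delta_tu(x_i)\le\delta_{4r}u(x_i)$. The same holds for its even part $\varphi_i^{\rm e}(z):=(\varphi_i(z)+\varphi_i(-z))/2$. For any subharmonic $\varphi$ with $\varphi\ge-q$ on $B_{2t}$, the sub-mean-value inequality on balls of radius $t$ gives
\begin{equation}
\sup_{B_t}\,(\varphi+q)\le8\big(\calA_{2t}\varphi(0)+q\big).
\label{eqn:submean}
\end{equation}

\textit{Step 1: the even parts.} Let $v_i$ minimize $\varphi_i^{\rm e}$ over $B_{4r}$, with value $-q_i\le0$. Give the $v_i$ independent uniform signs and take expectations in \eqref{eqn:expand}. The term $H$ has mean zero, so $\sum_iq_i=O(\Theta)$. By \eqref{eqn:submean}, $\sum_i\sup_{B_{2r}}\varphi_i^{\rm e}=O(\Theta)$.

\textit{Step 2: the dipole interaction.} Suppose all $|v_i|\le2r$. Average \eqref{eqn:expand} over $\vv$ and $-\vv$. By Step 1, $H(\vv)\ge-O(\Theta)$. Let $b_1,b_2,b_3$ be the standard basis of $\R^3$. Every symmetric $3\times3$ matrix $T$ satisfies
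$$\sum_{p=1}^3(b_p\times v)^\T T\,(b_p\times v')=\trace(T)\,v^\T v'-v^\T Tv'.$$
Since $\nabla^2w$ is traceless, $H(\vv)=-\sum_{p=1}^3H(b_p\times\vv)$, where the cross product is taken with each $v_i$. The lower bound applies to each $b_p\times\vv$. Hence $|H(\vv)|=O(\Theta)$.

\textit{Step 3: the full functions.} Now let $v_i$ minimize $\varphi_i$ over $B_{2r}$, with value $-q_i'\le0$. By \eqref{eqn:expand} and Step 2, $\sum_iq_i'=O(\Theta)$. Then \eqref{eqn:submean} gives $\sum_i\osc_{B_r}\varphi_i=O(\Theta)$. Substituting this and Step 2 into \eqref{eqn:expand} bounds $g(\y)$.
\end{proof}

We turn to the discrete problem. Call $Z\in\Omega$ \textit{separated} if $\dist(e_l,e_m)\ge s$ whenever $(X_i)_{kl}(X_j)_{km}>0$ for some $k$ and $0\le i<j\le n$. A separated point is feasible for \eqref{eqn:P}.

\begin{lem}\label{lem:separated}
Suppose Assumptions \ref{assume:density} and \ref{assume:mesh} hold. Then all extreme KKT points and all global minimizers of \eqref{eqn:Pb} are separated. In particular, \eqref{eqn:P} and \eqref{eqn:Pb} have the same optimal solutions.
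\end{lem}

\begin{proof}
Each cell has $\lesssim1$ cells within distance $h$, because these lie in a ball of radius $3h$ and have mass $1/K$ each. If $\dist(e_l,e_m)>h$, then $C_{lm}\le3K\int_{e_m}w(y-z)\rho(z)\,dz$ for any $y\in e_l$. So, for fixed $l$, these entries sum to at most $3KM$.

Let $Z$ be an extreme KKT point. Fix $i\ge1$ and $k$, and put $l:=\tau_i(k)$. Call $k'$ \textit{remote} if, with $l':=\tau_i(k')$,
$$\dist(e_{l'},e_{\tau_j(k)})>h\quad\text{and}\quad\dist(e_l,e_{\tau_j(k')})>h\qquad\text{for all }j\in\{0,\ldots,n\}\setminus\{i\}.$$
Only $\lesssim n$ indices are excluded, so at least $K/2$ are remote. For each of them, \eqref{eqn:kkt} in rows $k$ and $k'$ gives
$$(G_i)_{kl}\le(G_i)_{kl}+(G_i)_{k'l'}\le(G_i)_{kl'}+(G_i)_{k'l}=\sum_{j\ne i}\big(C_{\tau_j(k),l'}+C_{\tau_j(k'),l}\big).$$
The right-hand sides sum to at most $6nKM$ over the remote indices. Thus $(G_i)_{kl}\le12nM<1/(2s)$. Since $\beta\ge1/s$, we have $\tau_j(k)\ne l$ for all $j\ne i$. Moreover, $C_{\tau_j(k),l}<1/(2s)$ forces $\dist(e_l,e_{\tau_j(k)})>2s-2h\ge s$.

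For a global minimizer we use the multi-affine structure, as in \cite{HL}. Write each block as a convex combination of extreme points with positive weights. Then $f_\beta(Z)$ is a positively weighted average over all combinations of these extreme points. Each combination is therefore a global minimizer, hence an extreme KKT point. Any two positive entries of different blocks of $Z$ occur together in one of them.
\end{proof}

Let $\bar u$ be the piecewise constant function with values $\bar u_l:=\int u\,d\sigma_l$. To a feasible point $Z$ we attach a random configuration $\x$ as follows. Choose $k$ uniformly. Given $k$, and independently for $i=0,\ldots,n$, choose $l_i$ with probability $(X_i)_{kl_i}$ and then $x_i$ with law $\sigma_{l_i}$. Each $l_i$ is uniform, so the law of $x_i$ is within $W_\infty$-distance $h$ of $\rho$. Also,
\begin{equation}
\E\,g(\x)=\frac{f(Z)}K-\frac NK\sum_l\bar u_l.
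\label{eqn:excess}
\end{equation}
We need to know that this quantity is small at the optimum. The proof combines Lemma \ref{lem:harnack} with the rounding method of Beck and Fiala \cite{BF} and a discrepancy-to-matching argument in the spirit of Laczkovich \cite{Lac}.

\begin{lem}\label{lem:round}
Suppose Assumptions \ref{assume:density} and \ref{assume:mesh} hold. Then $f^*/K-(N/K)\sum_l\bar u_l\lesssim N^2h^2$.
\end{lem}

\begin{proof}
Let $\ell:=ah$ and $r:=101\ell$. The constant $a\ge1$ depends only on $D$ and $\Lambda$ and is fixed in Step 2. We take $\kappa$ so large that $16r\le s$. Let $J$ be the least integer with $2^J\ell>\diam D$. Subdivide dyadically a half-open cube of side $2^J\ell$ containing $\bar D$. At level $j\in\{0,\ldots,J\}$, keep the cubes of side $\ell_j:=2^j\ell$ that meet $\bar D$. Let $n_Q(\x)$ count the points of $\x$ in a cube $Q$.

\textit{Step 1: selecting $K$ configurations.} By Carath\'eodory's theorem, there are finitely many $\x\in\supp\gamma$ and weights $\omega_\x\ge0$ such that, for all $Q$,
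$$\sum_\x\omega_\x=K,\qquad\sum_\x\omega_\x n_Q(\x)=KN\rho(Q),\qquad\sum_\x\omega_\x\Theta_r(\x)=K\int\Theta_r\,d\gamma.$$
Consider the matrix with entries $2^{-j}n_Q(\x)/(2N)$, where $j$ is the level of $Q$. For each $\x$, its entries sum to at most $1$.

Suppose that $m>0$ weights are not integers. Then $m\ge2$. Call $Q$ \textit{active} if its entries at these $m$ configurations sum to more than $2$. Fewer than $m/2$ cubes are active. Hence some nonzero change of the fractional weights preserves the total weight and the counts of all active cubes. Choose its sign so that $\sum\omega_\x\Theta_r(\x)$ does not increase, and move until one more weight becomes an integer. Repeat until all weights are integers.

Each weight stays between its initial floor and ceiling, and an inactive cube stays inactive. So the count of a level-$j$ cube changes by at most $4N2^j$. We obtain $\x^1,\ldots,\x^K\in\supp\gamma$, with repetitions allowed. Let $\nu$ be the empirical probability measure of their $NK$ points. By Lemma \ref{lem:mean},
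\begin{equation}
\frac1K\sum_k\Theta_r(\x^k)\lesssim N^2r^2,\qquad|\nu(Q)-\rho(Q)|\le\frac{4\cdot2^j}K\quad\text{at level }j.
\label{eqn:discrepancy}
\end{equation}

\textit{Step 2: matching points to cells.} We claim that each of the $NK$ points can be assigned a cell within distance $100\ell$, with every cell used $N$ times. Let $P$ be a nonempty subfamily of the points, and let $F$ be the union of the cells farther than $100\ell$ from all of them. By Hall's theorem, it suffices to show that $|P|/(NK)\le1-\rho(F)$. We may assume $F\ne\emptyset$.

Put $d:=\dist(\cdot,F)$ and
$$S:=\{y\in D:0<d(y)\le40\ell\},\qquad T:=\{y\in D:50\ell\le d(y)\le60\ell\}.$$
Let $\chi$ equal $0$ where $d\le50\ell$, equal $1$ where $d\ge60\ell$, and be affine in $d$ in between. For a level-$j$ cube $Q$, pick $y_Q\in Q\cap\bar D$ and let $\chi_Q$ be the mean of $\chi$ over $D_{4\ell_j}(y_Q)$. At level $0$, we have $\chi_Q=1$ if $Q$ meets $P$, and $\chi_Q=0$ if $Q$ meets $F\cup S$. Writing $Q'$ for the parent of $Q$ and telescoping, we get
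$$\frac{|P|}{NK}\le\sum_{Q\text{ at level }0}\chi_Q\,\nu(Q)\le1-\rho(F)-\rho(S)+\sum_{j<J}~\sum_{Q\text{ at level }j}|\chi_Q-\chi_{Q'}|\,|\nu(Q)-\rho(Q)|.$$
The averaging set of $Q$ lies in that of $Q'$. By \eqref{eqn:poincare} and bounded overlap,
$$\sum_{Q\text{ at level }j}|\chi_Q-\chi_{Q'}|\lesssim\ell_j^{-2}\int_D|\nabla\chi|\lesssim4^{-j}\ell^{-3}|T|.$$
By \eqref{eqn:discrepancy}, the double sum is $\lesssim|T|/(K\ell^3)\lesssim a^{-3}|T|$.

Each $y\in T$ is joined to $F$ by a path in $D$ of length at most $61\lambda\ell$. This path contains a point $y'$ with $d(y')=20\ell$, and $D_{10\ell}(y')\subseteq S$. Thus $|S\cap B(y,71\lambda\ell)|\gtrsim\ell^3$. Integrating over $y\in T$ gives $|T|\lesssim|S|\lesssim\rho(S)$. None of these constants depends on $a$. For large $a$, the double sum is therefore at most $\rho(S)$, and the claim follows.

\textit{Step 3: the energy.} Each assigned cell lies within the ball of radius $r$ about its point. So the $N$ points of $\x^k$ receive distinct cells. K\"onig's theorem gives a feasible point with these $K$ rows. Since $g$ is symmetric, Lemma \ref{lem:harnack} bounds \eqref{eqn:excess} at this point by $(A/K)\sum_k\Theta_r(\x^k)\lesssim N^2h^2$.
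\end{proof}

We can now prove the main theorem. The \textit{optimality gap} of a feasible point is $\eta:=(f(Z)-f^*)/K$. By \eqref{eqn:excess} and Lemma \ref{lem:round},
\begin{equation}
0\le\E\,g(\x)\lesssim\eta+N^2h^2.
\label{eqn:gap}
\end{equation}

\begin{thm}\label{thm:mean}
Suppose Assumptions \ref{assume:density} and \ref{assume:mesh} hold. Let $Z$ be a global minimizer or an extreme KKT point of \eqref{eqn:Pb}, and let $\psi_1,\ldots,\psi_n$ be any normalized multipliers.
\begin{enumerate}
\item[(i)] We have
$$\frac1n\sum_{i=1}^n\|\psi_i-u\|_{L^1(D)}\lesssim Nh+\sqrt\eta+\eta.$$
\item[(ii)] If $Z$ is a global minimizer, the difference quotients converge at the same rate as the values:
$$\frac1n\sum_{i=1}^n\Big(\|\psi_i-u\|_{L^1(D)}+\|\calD_h(\psi_i-\bar u)\|_{L^1(D)}\Big)\lesssim Nh.$$
\item[(iii)] Fix $N$ and $\rho$. Along any sequence of such meshes with $K\to\infty$, any functions $v_K$ that are constant on the cells satisfy $\liminf h^{-1}\|v_K-u\|_{L^1(D)}\gtrsim N$.
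\end{enumerate}
\end{thm}

\begin{proof}
By Lemma \ref{lem:separated}, $Z$ is separated, so its random configuration $\x$ is $s$-separated. Put $\eps_i:=\psi_i-\bar u$ and take $r\in[h,s/48]$.

Suppose $(X_i)_{kl}>0$ and $\dist(e_l,e_m)\le r$. Then $(X_j)_{km}=0$ for every $j\ne i$, including $j=0$. Hence $m\ne k$, the penalty does not contribute to $(G_i)_{km}$, and
$$(G_i)_{km}-\bar u_m=\E\Big[\int\Phi_i\,d\sigma_m\,\Big|\,k\Big].$$
The same formula holds with $l$ in place of $m$. Given $k$, the function $\Phi_i$ is independent of $(l_i,x_i)$. When $l_i=l$, both $e_l$ and $e_m$ lie in $B(x_i,3r)$. So \eqref{eqn:kkt} gives
$$\eps_{i,m}-\eps_{i,l}\le\E\Big[\osc_{B(x_i,3r)}\Phi_i\,\Big|\,k,~l_i=l\Big].$$
Average over $k$ conditionally on $l_i=l$, and let $\theta_i\ge0$ be the piecewise constant function whose value on $e_l$ is the resulting right-hand side. Exchanging the two cells, we find
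\begin{equation}
|\eps_i(y)-\eps_i(z)|\le\theta_i(y)+\theta_i(z)\qquad\text{for }y,z\in D,~|y-z|\le r.
\label{eqn:twosided}
\end{equation}
Since $\rho\ge\Lambda^{-1}$, it follows that for every Borel set $U\subseteq D$,
\begin{equation}
\int_U\calD_r\eps_i\lesssim\frac1r\,\E\Big[\one_{\{\dist(x_i,U)\le2r\}}\osc_{B(x_i,3r)}\Phi_i\Big].
\label{eqn:local}
\end{equation}
Take $U=D$ and sum over $i$. Lemmas \ref{lem:mean} and \ref{lem:harnack} at radius $3r$, together with \eqref{eqn:gap}, yield
\begin{equation}
\frac1n\sum_{i=1}^n\int_D\calD_r\eps_i\lesssim\frac\eta{Nr}+Nr.
\label{eqn:main}
\end{equation}
The normalization gives $\int\eps_i\rho=\E\,g(\x)/N$, which obeys the same bound. By \eqref{eqn:nonlocal} with $t=\diam D$, so does $\frac1n\sum_i\|\eps_i\|_{L^1(D)}$. Let $r$ be the point of $[h,s/48]$ nearest to $\sqrt\eta/N$. Since $Ns=1/(24M)$, the bound becomes $\lesssim Nh+\sqrt\eta+\eta$.

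It remains to show $\|u-\bar u\|_{L^1(D)}\lesssim Nh$. Split $u=\calA_hu+\delta_hu$. By \eqref{eqn:delta}, applied to $\rho$ and to $\frac1K\sum_l\sigma_l$, the second term contributes $\lesssim Nh^2$. On the cell containing $y$, the first term has oscillation $\lesssim h\int(h+|y-z|)^{-2}d\mu(z)$. The integral of this over $y\in D$ is $\lesssim Nh$. This proves (i). Part (ii) follows from (i) and from \eqref{eqn:main} with $\eta=0$ and $r=h$.

For (iii), let $u$ be differentiable at $y\in D$, and let $e$ be the cell containing $y$. It lies in $B(y,h)$ and has volume at least $\Lambda^{-4}h^3$. Any slab of width $h/(2\pi\Lambda^4)$ therefore misses at least half of $e$. So the mean of $|u-v_K|$ over $e$ is at least $h|\nabla u(y)|/(8\pi\Lambda^4)-o(h)$. By Fatou's lemma, the lower limit in (iii) is $\gtrsim\int_D|\nabla u|$.

For $\gamma$-almost every $\x$, we have $\nabla u(x_i)=\nabla_{x_i}V(\x)$ for all $i$. Since $V$ is translation invariant and homogeneous of degree $-1$, any $y_0\in D$ satisfies
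$$-N\int_D(y-y_0)^\T\nabla u(y)\,\rho(y)\,dy=E(\rho)\ge\frac{Nn}{2\diam D}.$$
Hence $\int_D|\nabla u|\gtrsim N$.
\end{proof}

By the triangle inequality, (i) and (ii) also hold for the averaged multiplier $\frac1n\sum_i\psi_i$.

We next estimate each multiplier uniformly. This has a consequence for global optimality. For $\psi\in\R^K$, define the Lagrangian bound
$$L(\psi):=\frac NK\sum_{l=1}^K\psi_l+\min_{S\subseteq\{1,\ldots,K\},\,|S|=N}\Big\{\sum_{l,m\in S,~l<m}C_{lm}-\sum_{l\in S}\psi_l\Big\}.$$
The random set $\{l_0,\ldots,l_n\}$ of a feasible point has $N$ elements and contains each index with probability $N/K$. Therefore $L(\psi)\le f^*/K$ for every $\psi$.

\begin{thm}\label{thm:sup}
Under the hypotheses of Theorem \ref{thm:mean}, every block satisfies
$$\osc_D\,(\psi_i-u)\lesssim_N(h+\sqrt\eta)^{1/2},\qquad\eta\le\frac{f(Z)}K-L(\psi_i)\lesssim_N\eta+(h+\sqrt\eta)^{1/2}.$$
In particular, $\|\psi_i-u\|_{L^\infty(D)}\lesssim_Nh^{1/2}$ at global minimizers. For fixed $N$ and $K\to\infty$, a sequence of extreme KKT points has $\eta\to0$ if and only if $f(Z)/K-L(\psi_i)\to0$.
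\end{thm}

\begin{proof}
On $B(x_i,s/2)$, the function $\Phi_i$ has Lipschitz constant $\lesssim_N1$. So \eqref{eqn:twosided} gives
\begin{equation}
|\eps_i(y)-\eps_i(z)|\lesssim_Nr\qquad\text{if }|y-z|\le r\text{ and }h\le r\le s/48.
\label{eqn:lip}
\end{equation}
Chaining along paths shows that $\osc_D\eps_i\lesssim_N1$. Put $\xi:=h+\sqrt\eta$ and $t_0:=(\xi\diam D)^{1/2}$. To prove $\osc_D\eps_i\lesssim_N\sqrt\xi$, we may thus assume $2t_0\le s/48$.

Fix $y\in D$ and $t\in[t_0,\diam D]$, and let $r:=t_0^2/t$. Then $h\le r\le t_0\le t$. Moving the $i$th electron alone shows that $\Phi_i-\Phi_i(x_i)\ge-g(\x)$. By \eqref{eqn:submean},
$$\osc_{B(x_i,3r)}\Phi_i\le8\big(g(\x)+\delta_{6r}u(x_i)\big).$$
By \eqref{eqn:shift}, $\delta_{6r}u(x_i)$ is at most $8$ times the $\rho$-mean of $\delta_{12r}u$ over the cell containing $x_i$. Since $u$ is Lipschitz, testing $-\Delta u=4\pi\mu$ with a cutoff shows that a ball of radius $R$ has $\mu$-mass $\lesssim_NR^2$. Hence $\delta_{12r}u$ has integral $\lesssim_Nr^2t^2$ over $B(y,(\lambda+3)t)$. Combining \eqref{eqn:nonlocal}, \eqref{eqn:gap} and \eqref{eqn:local}, we obtain
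$$\frac1{|D_t(y)|}\int_{D_t(y)}\big|\eps_i-(\eps_i)_{D_t(y)}\big|\lesssim_N\frac{\xi^2+r^2t^2}{rt^2}\lesssim\frac\xi t.$$
Thus the means of $\eps_i$ over $D_t(y)$ and $D_{t/2}(y)$ differ by $\lesssim_N\xi/t$. Start from $t=\diam D$ and halve $t$ until it lies in $[t_0,2t_0)$. The differences sum to $\lesssim_N\xi/t_0$. By \eqref{eqn:lip}, the last mean differs from $\eps_i(y)$ by $\lesssim_Nt_0$. So $\osc_D\eps_i\lesssim_N\sqrt\xi$, and $|u-\bar u|\lesssim_Nh$ gives the first estimate.

Since $g\ge0$, we have $L(\bar u)\ge\frac NK\sum_l\bar u_l$. Also, $L(\psi_i)\ge L(\bar u)-N\osc_D\eps_i$. By \eqref{eqn:excess},
$$\eta\le\frac{f(Z)}K-L(\psi_i)\le\E\,g(\x)+N\osc_D\eps_i,$$
and \eqref{eqn:gap} gives the second estimate. At a global minimizer, $0\le\int\eps_i\rho\lesssim Nh^2$, so the oscillation bound implies the uniform bound.
\end{proof}

In a self-consistent calculation, the density changes between iterations. The Harnack inequality controls the response of the potential as well.

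\begin{thm}\label{thm:lip}
Let $\rho$ and $\rho'$ satisfy Assumption \ref{assume:density} with the same $D$ and $\Lambda$. Then their Kantorovich potentials satisfy
$$\|u-u'\|_{W^{1,1}(D)}\lesssim\|N\rho-N\rho'\|_{L^\infty(D)}.$$
\end{thm}

\begin{proof}
Primes denote the objects attached to $\rho'$. Suppose first that $W_\infty(\rho,\rho')\le r\le s/16$. Moving each coordinate of $\gamma'$ by at most $r$ produces a plan $\pi$ with marginals $\rho$. By the optimality of $\gamma$ and Lemmas \ref{lem:mean} and \ref{lem:harnack},
$$\int g'\,d\gamma\le\int g'\,d\pi\le A\int\Theta_r'\,d\gamma'\lesssim N^2r^2.$$
Apply the same two lemmas to the plan $\gamma$, once with $u$ and once with $u'$. Since $\Phi_i'-\Phi_i=u-u'$, this gives
$$N\int_D\osc_{B(y,r)}(u-u')\,\rho(y)\,dy\lesssim N^2r^2.$$

By \cite[Theorem 1.2]{GS}, probability densities between $\Lambda^{-1}$ and $\Lambda$ on a bounded connected Lipschitz domain satisfy $W_\infty(\rho,\rho')\le A_1\|\rho-\rho'\|_{L^\infty}$, with $A_1=A_1(D,\Lambda)$. For $\rho\ne\rho'$, divide the segment between them into $m$ equal steps. For large $m$, the preceding estimate applies to each step with $r=A_1\|\rho-\rho'\|_{L^\infty}/m$. Adding the steps gives
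$$\frac1r\int_D\osc_{B(y,r)}(u-u')\,dy\lesssim Nmr\lesssim N\|\rho-\rho'\|_{L^\infty}.$$
As $m\to\infty$, Fatou's lemma bounds $\|\nabla(u-u')\|_{L^1(D)}$. Finally, dual optimality gives $\int(u-u')\rho\ge0\ge\int(u-u')\rho'$. Together with \eqref{eqn:poincare}, this bounds the mean of $u-u'$, and hence its $L^1$ norm, by the same quantity.
\end{proof}

\section{Conclusions and Perspectives}\label{sec:conclusions}

Under Assumptions \ref{assume:density} and \ref{assume:mesh}, the $\ell_1$ penalty problem recovers the dual solution of the continuous Coulomb problem. Any normalized multipliers at a global minimizer approximate the Kantorovich potential with block-averaged $L^1$ error $O(Nh)$, which is the best order available to piecewise constant functions. This holds whether or not optimal maps exist. For fixed $N$, the multipliers also certify global optimality in the limit of fine meshes. The example of Section \ref{sec:instance} shows that connectedness cannot simply be dropped.

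Several questions are not settled here. The condition $K\gtrsim N^3$ comes from requiring $h$ to be small compared with the separation distance $s$, and we do not claim that it is necessary. Nor do we claim that the exponent $1/2$ in Theorem \ref{thm:sup} is optimal. Unequal cell masses and densities that decay to zero are not covered, and the proofs use the harmonicity of the kernel in three dimensions. Finally, our results do not provide a method for finding a point with a small optimality gap. They show that any method that finds such an extreme KKT point also yields an accurate potential.

\end{document}
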